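# Near-Isometries Are Enough to Defeat Perfect Density Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Lan and Dinh showed that an invertible change of representation can give a perfect density model arbitrary anomaly scores. Their construction distorts distances by a factor $e^{w}$ to move log-densities by $w$ relative to each other, which leaves open whether well-conditioned representations are safe. We determine the distortion that is really needed. In dimension $D$, for $1\ll w\ll D$ and any data density, the threshold for imposing all such scores outside a set of vanishing probability is $1+(1+o(1))\sqrt{8w/D}$. For Gaussian data, density-based decisions are asymptotically invariant under distortion $1+o(D^{-1/4})$ and become arbitrary above this scale. If the map must also preserve the Gaussian distribution, the scale at which the ranking can be reversed is $1+\Theta(1/\log D)$.

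## 1. Introduction

A system deployed on new data should be able to flag unusual inputs. A common way to do so is to fit a density model and reject points whose density is too low [2] or atypical [4]. Deep generative models can fail badly at this task [3], and it is natural to blame the quality of the fit.

Le Lan and Dinh [1] identified an obstacle that no improvement of the fit can remove. Their Proposition 1 states that any continuous score bounded away from zero is the true density in some other representation of the data. Their Proposition 2 states that the densities of two points can be exchanged without changing the distribution. Related work has studied the impossibility of testing against unspecified alternatives [5], and scores that do not depend on the representation [6,7].

These two propositions place no bound on the change of representation. Many transformations are well conditioned, some by design [8], and one may hope that a map which nearly preserves all distances also nearly preserves the detected anomalies. We find where this hope fails. Our contributions are the following:

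- In Section 4.1, we prove the arbitrary scoring theorem of [1] with near-isometries that move no point by more than a prescribed amount. The density and the score need only be measurable. The price is an exceptional set of small probability, which cannot be avoided.
- In Section 4.2, we show that our distortion bound is optimal, including its leading constant, for every data density.
- In Section 4.3, we reverse the ranking of almost all Gaussian data at once, with a near-isometry that preserves the distribution exactly.
- In Section 5, we prove matching invariance guarantees for Gaussian data.

## 2. Density-Based Anomaly Detection

### 2.1. Problem Statement

The data $X$ has law $P$ and density $p$ on an open set $\mathcal X\subseteq\mathbb R^D$. A detector knows $p$ and must select a set of outliers of small mass. Norms of vectors are Euclidean, norms of matrices are operator norms, and $\nabla f$ is the Jacobian matrix of $f$.

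### 2.2. Density Scoring and Typicality

*Density scoring* [2] flags $x$ when $p(x)$ is below a threshold. The one-sample *typicality test* [4] flags $x$ when $|\log p(x)-\mathbb E\log p(X)|$ is above a threshold.

## 3. The Role of Distortion

### 3.1. A Weaker Principle

A map $f:\mathcal X\to\mathbb R^D$ has *distortion at most $K$* if, for some $\lambda>0$,
$$\lambda|x-y|\le|f(x)-f(y)|\le K\lambda|x-y|\qquad\text{for all }x,y\in\mathcal X.$$
Such a map is differentiable almost everywhere. The density of $f(X)$ at the point $f(x)$ is
$$p_f(x)=\frac{p(x)}{J_f(x)},\qquad J_f=|\det\nabla f|.$$
After reparametrization, both methods use $p_f$ in place of $p$. The invariance principle of [1] concerns all continuous bijections. We consider a much weaker requirement.

**Principle.** *Given a perfect density model, a reparametrization of distortion close to $1$ should change the decisions of a detector only with small probability.*

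### 3.2. Earlier Work on Jacobians and Near-Isometries

Imposing a score $s$ means solving $J_f=p/s$. The solution in [1] stretches one coordinate by the factor $p/s$, so its distortion is at least $e^w$, where $w$ is the oscillation of $\log(s/p)$. Comparing singular values shows that any solution has distortion at least $e^{w/D}$. We will see that neither bound gives the right order.

For $D\ge2$, there are functions arbitrarily close to $1$ that are not almost everywhere the Jacobian of any bi-Lipschitz map [9,10]. A general result with bounded distortion must therefore allow an exceptional set. Building on Alberti [11], Goldstein, Grochulska and Hajłasz [12] prescribe the derivative of a diffeomorphism outside a small set, but their theorem gives no distortion bound. De Masi and Marchese [13] prescribe the Jacobian with a Lipschitz bound, for singular measures and by stretching in one direction at a time. Their theorem does not apply to distributions with densities.

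The rigidity of near-isometries goes back to John [14], and its dependence on the dimension is studied in [15,16]. Rigidity results yield approximate identifiability of representations [17,18]. However, closeness to an isometry does not by itself control densities: the maps of Proposition 1 are arbitrarily close to the identity.

## 4. Leveraging the Dimension

For $K>1$, set
$$\ell=\log K,\qquad m=\frac{\ell}{K-1},\qquad M=Km,\qquad \kappa=m-1-\log m.$$
Then $m<1<M$ and $M-m=\ell$, so also $\kappa=M-1-\log M$. The number $e^\kappa$ is Specht's ratio from the reverse arithmetic–geometric mean inequality [19]. A Taylor expansion gives $\kappa=\ell^2/8+O(\ell^4)$. Every random variable $\xi$ with values in $\{m,M\}$ satisfies
$$\mathbb E\log\xi=\mathbb E\xi-1-\kappa.\tag{1}$$

### 4.1. Arbitrary Scoring

Cut space into thin slabs orthogonal to one axis. Compress some by $m$ and stretch the others by $M$, in proportions that keep the total length. Points hardly move, but by (1) the log-density rises by $\kappa$ on average. Repeating this along every axis, at finer and finer scales, turns the log-density into a random walk with drift. We can stop this walk, separately in each region, when it reaches the desired score.

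**Proposition 1.** *Let $p$ be any density on $\mathcal X$, let $K>1$ and $w>0$, and let $s$ be measurable with $p\le s\le e^wp$. Put*
$$\beta=\Pr\big(\xi_1\cdots\xi_D\ge e^{-w}\big),$$
*where the $\xi_i$ are independent, take values in $\{m,M\}$ and have mean $1$. For every $\eta>0$ there is a $C^1$ diffeomorphism $f$ of $\mathbb R^D$, equal to the identity outside a compact subset of $\mathcal X$, such that:*

1. *$m|x-y|\le|f(x)-f(y)|\le M|x-y|$ for all $x,y$, so $f$ has distortion at most $K$;*
2. *$|f(x)-x|\le\eta$ for all $x$;*
3. *$P(p_f\ne s)\le\beta+\eta$.*

*If $w=D\kappa-t$ with $t\ge0$, then $\beta\le\exp\big(-2t^2/(D\ell^2)\big)$.*

The proof is in Appendix A. Nested slabs of this kind are the *laminates* of the calculus of variations [20], which have been used to build homeomorphisms with degenerate derivatives [21]. We add the stopping rule and the optimal choice of $m$ and $M$.

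The normalization $s\ge p$ costs nothing in distortion, since a dilation multiplies $p_f$ by any desired constant. The proof also allows $P$ in item 3 to be any absolutely continuous law on $\mathcal X$, such as a mixture of the data and a source of anomalies.

For example, take $224\times224$ color images and $K=1.1$, so that $D\kappa\approx171$. Every score with $w=100$ can be imposed exactly, outside a set of probability $10^{-3}$. For oscillation $100$, the construction of [1] has distortion at least $e^{100}$.

### 4.2. Optimality

Beyond $w=D\kappa$ the conclusion fails on about half of the mass. This remains so if the map may be far from the identity and the score need only be matched roughly.

**Proposition 2.** *Let $p$ be any density on $\mathcal X$, let $K>1$ and $t,\eta>0$, and let $w>D\kappa+4t$. There is a measurable $s$ with $p\le s\le e^wp$ such that every $f:\mathcal X\to\mathbb R^D$ of distortion at most $K$ satisfies*
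$$P\big(|\log p_f-\log s|\le t\big)\le\frac12+e^{-t}+\exp\Big(-\frac{2t^2}{D\ell^2}\Big)+\eta.$$

The proof is in Appendix B. It bounds negative powers of the Jacobian by a linear combination of minors, whose averages are insensitive to fine oscillations.

Propositions 1 and 2 place the transition at $w=D\kappa$, with a window of width $O(1+\ell\sqrt D)$. In particular, if $1\ll w\ll D$, the critical distortion is
$$K=1+(1+o(1))\sqrt{8w/D}.$$

### 4.3. Canonical Distribution

We now require both $X$ and $f(X)$ to be standard Gaussian. Let $F$ be the distribution function of $|X|$, let $\Phi$ be that of $\mathcal N(0,1)$, and put $U(x)=\Phi^{-1}(F(|x|))$. The density is a strictly decreasing function of $U$, so $U$ records the density ranking.

**Proposition 3.** *There is a universal constant $C$ with the following property. Let $D$ be large enough, $X\sim\mathcal N(0,I_D)$ and $\vartheta\in[0,\pi]$. There is a smooth diffeomorphism $f$ of distortion at most $1+C/\log D$ such that $f(X)\sim\mathcal N(0,I_D)$ and, with probability at least $1-\exp(-D^{1/10}/2)$,*
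$$U(f(X))=U(X)\cos\vartheta-V(X)\sin\vartheta,$$
*where $V(X)$ is a standard normal variable independent of $|X|$.*

Outside the exceptional event, $\vartheta=\pi$ sends each quantile $\alpha$ exactly to the quantile $1-\alpha$. With $\vartheta=\pi/2$, the new score agrees with a variable independent of the old score. The decisions of both methods then become asymptotically independent of their original decisions.

The proof is in Appendix C. It uses a norm-dependent rotation, as in [1,22], whose angle follows the logarithmic spiral familiar from [14,15,23]. The rotation acts on the norms of the two halves of $x$.

### 4.4. Practical Consequences for Anomaly Detection

The typicality test is motivated by the concentration of $\log p(X)$. This same concentration makes both methods easy to control.

**Corollary.** *For each $D$, let $p$ be a density on $\mathbb R^D$, let $\sigma_D<\infty$ be the standard deviation of $\log p(X)$, and let $O$ be any measurable set with $P(O)\le1/3$. Suppose that $\varepsilon=\varepsilon_D\in(0,1]$ satisfies*
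$$\frac{\varepsilon^2D}{\sigma_D+\log D}\to\infty.$$
*There are diffeomorphisms of distortion at most $1+\varepsilon$, moving no point by more than $1/D$, after which both methods, with suitable thresholds, flag $O$ up to a set of probability $o(1)$.*

*Proof.* Take $K=1+\varepsilon$ and $w=D\kappa/2$, which is of order $\varepsilon^2D$. Apply Proposition 1 with $s=p\exp(w\mathbf 1_{O^c})$ and $\eta=1/D$. For large $D$ we have $\beta\le1/D$. Since $|\log J_f|\le D\ell$, it follows that $\mathbb E|\log p_f-\log s|=O(1)$. As $\sigma_D=o(w)$,
$$\log p_f(X)-\mathbb E\log p_f(X)=w\big(P(O)-\mathbf 1_O(X)\big)+o(w)\quad\text{in }L^1.$$
The main term is at most $-2w/3$ on $O$ and lies in $[0,w/3]$ elsewhere. Use the threshold $-w/2$ on the left-hand side for density scoring, and the threshold $w/2$ on its absolute value for typicality. ∎

Thus distortion $1+o(1)$ suffices whenever $\sigma_D=o(D)$. Every log-concave density has $\sigma_D\le\sqrt D$ [24], so for these densities $\varepsilon\gg D^{-1/4}$ suffices.

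## 5. Guarantees for Density-Based Anomaly Detection

For Gaussian data, the scales $D^{-1/4}$ and $1/\log D$ cannot be improved. Below them, the principle of Section 3.1 holds.

**Proposition 4.** *There is a universal constant $C$ with the following property. Let $D\ge2$, $X\sim\mathcal N(0,I_D)$ and $\varepsilon\in(0,1]$, and let $f:\mathbb R^D\to\mathbb R^D$ have distortion at most $1+\varepsilon$. Then, for some $c\in\mathbb R$,*
$$\mathbb E\big|\log p_f(X)-\log p(X)-c\big|\le C\big(1+\varepsilon^2D+\sqrt{\varepsilon D\log D}\big).$$
*If moreover $f(X)\sim\mathcal N(0,I_D)$, then*
$$\mathbb E\big|\log p_f(X)-\log p(X)\big|\le C\big(1+\sqrt{\varepsilon D\log D}\big).$$

The proof is in Appendix D. Singular values alone would give only the bound $\varepsilon D$.

The variable $(\log p(X)-\mathbb E\log p(X))/\sqrt{D/2}$ converges in law to $\mathcal N(0,1)$. If the bound in Proposition 4 is $o(\sqrt D)$, replacing $p$ by $p_f$ changes this variable by $o(1)$ in $L^1$. Either method, calibrated to flag a fixed mass $\alpha\in(0,1)$, then changes its decisions with probability $o(1)$. We obtain the following picture for Gaussian data.

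| Maps of distortion $1+\varepsilon$ | Decisions are preserved | Decisions can be overturned |
|---|---|---|
| All | $\varepsilon\ll D^{-1/4}$ | $\varepsilon\gg D^{-1/4}$ (arbitrary outlier set) |
| Distribution-preserving | $\varepsilon\ll1/\log D$ | $\varepsilon\ge C/\log D$ (reversed or independent ranking) |

## 6. Discussion and Limitations

Good conditioning does not justify density-based detection in high dimension. For Gaussian data, every fixed distortion $K>1$ eventually allows complete control of the decisions. This strengthens the case made in [1] for stating prior knowledge explicitly, for instance through density ratios [6].

The maps of Proposition 1 oscillate at very fine scales, and we do not control their second derivatives. The result concerns perfect density models, and a model fitted to a finite sample may not resolve these scales.

Propositions 3 and 4 are specific to the Gaussian. In particular, Proposition 3 does not contain the two-point exchange of [1], which covers general densities and all $D\ge2$. We have determined the two Gaussian scales only up to constant factors.

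## 7. Broader Impact

Bounds on displacement and on Lipschitz constants are natural checks for a preprocessing step. Our results show that, in high dimension, these checks alone do not certify the decisions of a density-based detector. The constructions could in principle be misused, although they require very high input precision.

## Appendix A. Proof of Proposition 1

The last assertion follows from (1) and Hoeffding's inequality, since $\log\xi_i$ has mean $-\kappa$ and range of length $\ell$. The construction starts from the standard lamination step.

**Lemma A1.** *Let $\Omega$ be bounded and open, $1\le i\le D$, $a<1<b$, $q=(b-1)/(b-a)$ and $\delta>0$. There are $v\in C_c^\infty(\Omega;\mathbb R^D)$ and disjoint open sets $\Omega_a,\Omega_b\subset\Omega$ such that:*

- *$|v|\le\delta$, and $\nabla v$ is everywhere within $\delta$ of $\{(z-1)e_ie_i^T:z\in[a,b]\}$;*
- *$\nabla v=(z-1)e_ie_i^T$ on $\Omega_z$, for $z=a,b$;*
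- *$\operatorname{vol}\Omega_a\ge(1-\delta)q\operatorname{vol}\Omega$ and $\operatorname{vol}\Omega_b\ge(1-\delta)(1-q)\operatorname{vol}\Omega$.*

*Proof.* The $1$-periodic function equal to $a-1$ on $[0,q)$ and to $b-1$ on $[q,1)$ has mean zero. Mollify it slightly and let $h$ be a periodic primitive of the result. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on an open set $\Omega'$ of nearly full volume. Put $v(x)=n^{-1}\chi(x)h(nx_i)e_i$. Then
$$\nabla v=\chi(x)h'(nx_i)e_ie_i^T+O(1/n),$$
and the error vanishes on $\Omega'$. Let $\Omega_z$ be the interior of $\{x\in\Omega':h'(nx_i)=z-1\}$. Since $nx_i$ equidistributes modulo $1$, all claims hold for large $n$. ∎

Let $\beta_{a,b}$ be defined like $\beta$, with mean-one variables taking values in $\{a,b\}$.

**Lemma A2.** *Let $Q$ be an open cube, $0<a<1<b$, $u\in[0,w]$ and $\delta>0$. There is $v\in C_c^\infty(Q;\mathbb R^D)$ with $|v|\le\delta$ such that $I+\nabla v$ is everywhere within $\delta$ of a diagonal matrix with entries in $[a,b]$, and $\det(I+\nabla v)=e^{-u}$ on a subset of $Q$ of volume at least $(1-\beta_{a,b}-\delta)\operatorname{vol}Q$.*

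*Proof.* Let $\omega_1,\dots,\omega_D$ be independent and uniform on $[0,1]$. We define products $\Pi_i=\zeta_1\cdots\zeta_i$, starting at $\Pi_0=1$ and stopping as soon as $\Pi_i=e^{-u}$. If $\Pi_{i-1}>e^{-u}$, put
$$a_i=\max\Big(a,\frac{e^{-u}}{\Pi_{i-1}}\Big)<1,\qquad
\zeta_i=\begin{cases}a_i&\text{if }\omega_i\le(b-1)/(b-a_i),\\ b&\text{otherwise.}\end{cases}$$
The product never falls below $e^{-u}$.

Let $\xi_i=a$ if $\omega_i\le(b-1)/(b-a)$, and $\xi_i=b$ otherwise. Suppose that the process has not stopped after $D$ steps. A downward step with $a_i>a$ would have stopped it, so every downward step has $\zeta_i=a=\xi_i$. Every upward step has $\omega_i>(b-1)/(b-a_i)\ge(b-1)/(b-a)$, so $\zeta_i=b=\xi_i$. Hence $\xi_1\cdots\xi_D=\Pi_D>e^{-u}$. The process therefore stops with probability at least $1-\beta_{a,b}$.

We now realize its finite binary tree of histories. Start with the identity map and attach $Q$ to the root. Suppose that an unstopped history $(\zeta_1,\dots,\zeta_{i-1})$, with $i\le D$, has an open set on which the current map has gradient $\operatorname{diag}(\zeta_1,\dots,\zeta_{i-1},1,\dots,1)$. On this set, add the perturbation of Lemma A1 with coordinate $i$, values $a_i,b$ and tolerance $\delta/D$. Attach the two resulting subsets to the two children.

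Sets of the same depth are disjoint, so the total displacement is at most $\delta$. At any point, only the last perturbation whose domain contains that point can have an inexact gradient. This gives the bound on $I+\nabla v$. Finally, each history occupies a fraction of $Q$ that is at least $(1-\delta/D)^D\ge1-\delta$ times its probability. ∎

To make the Jacobian exact for a measurable target, we use Alberti's theorem [11, Theorem 1] in the following form.

> Let $B\subset\mathbb R^D$ be a ball, $H:B\to\mathbb R^D$ bounded and measurable, and $\delta'\in(0,1)$. There is $g\in C^1(B)$ with $\nabla g=H$ outside a set of volume at most $\delta'\operatorname{vol}B$ and $\sup|\nabla g|\le C_D\sup|H|/\delta'$, where $C_D$ depends only on $D$.

*Proof of Proposition 1.* Put $\delta=\eta/6$, and write $s=e^up$ with $u$ measurable and $0\le u\le w$.

**Step 1: leaving a margin.** The number $\beta_{a,b}$ is a finite sum of continuous weights times indicators of closed conditions, so it is upper semicontinuous in $(a,b)$. Choose $m<a<1<b<M$ with $\beta_{a,b}\le\beta+\delta$. Set $\gamma=\frac12\min(a-m,M-b,\delta)$.

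**Step 2: preparing a correction.** Fix $\chi\in C_c^\infty(\mathcal X;[0,1])$ equal to $1$ on an open set of probability at least $1-\delta$, and a ball $B$ containing its support. By absolute continuity, choose $\delta'$ so that sets of volume at most $D\delta'\operatorname{vol}B$ have probability at most $\delta$.

Given a bounded measurable matrix field $H$, apply Alberti's theorem to each row, subtract the value at the center of $B$, and multiply by $\chi$. This gives $g\in C_c^1(\mathcal X;\mathbb R^D)$ with
$$P(\nabla g\ne H)\le2\delta,\qquad \sup|g|+\sup\|\nabla g\|\le C'\sup\|H\|,\tag{2}$$
where $C'$ does not depend on $H$. Fix $\tau>0$ with $C'M(e^\tau-1)\le\gamma$.

**Step 3: an approximate solution.** Choose finitely many disjoint open cubes $Q_j\subset\mathcal X$ from a fine dyadic grid, and let $p_j,u_j$ be the Lebesgue averages of $p,u$ on $Q_j$. By Lebesgue's differentiation theorem, we can arrange that
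$$\Big\|p-\sum_jp_j\mathbf 1_{Q_j}\Big\|_{L^1}\le\delta,\qquad P\Big(\bigcup_j\{x\in Q_j:|u(x)-u_j|\le\tau\}\Big)\ge1-\delta.$$
Let $v_j$ be given by Lemma A2 for $Q_j$ and $u_j$, with tolerance $\gamma$. Put $f_0=\mathrm{id}+\sum_jv_j$.

Let $G$ be the set of points that lie in some $Q_j$ and satisfy both $|u-u_j|\le\tau$ and $\det\nabla f_0=e^{-u_j}$. Since $\sum_jp_j\operatorname{vol}Q_j\le1$,
$$P(G^c)\le2\delta+\beta_{a,b}+\gamma\le\beta+4\delta.$$

**Step 4: the exact solution.** Define $H=(e^{(u_j-u)/D}-1)\nabla f_0$ on $G\cap Q_j$, and $H=0$ outside $G$. Then $\|H\|\le M(e^\tau-1)$. Take $g$ from (2) and set $f=f_0+g$. On $G\cap\{\nabla g=H\}$ we have $\det\nabla f=e^{-u}$, so $p_f=s$. This proves item 3. Item 2 follows from $|f(x)-x|\le2\gamma$.

Everywhere, $\nabla f$ is within $2\gamma$ of a diagonal matrix with entries in $[m+2\gamma,M-2\gamma]$. Hence $f-\frac{M+m}2\,\mathrm{id}$ is $\frac{M-m}2$-Lipschitz on $\mathbb R^D$, which gives item 1. The contraction principle shows that $f$ is onto, and the inverse function theorem shows that it is a $C^1$ diffeomorphism. ∎

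## Appendix B. Proof of Proposition 2

We use the weak continuity of minors (see [20,25]). It states that if uniformly Lipschitz maps $f_n$ converge locally uniformly to $f$ on an open set, then every minor of $\nabla f_n$ converges weak-$*$ in $L^\infty$ to the corresponding minor of $\nabla f$.

**Lemma B1.** *Suppose that $f_n\to f$ locally uniformly on $\mathcal X$, and that $m|x-y|\le|f_n(x)-f_n(y)|\le M|x-y|$ for all $n,x,y$. For every $t>0$,*
$$\limsup_nP\Big(\log\frac{J_{f_n}}{J_f}>t\Big)\le e^{-t},\qquad
\limsup_nP\Big(\log\frac{J_f}{J_{f_n}}>D\kappa+t\Big)\le e^{-2t^2/(D\ell^2)}.$$

*Proof.* The limit $f$ satisfies the same two-sided bound. For a closed cube $Q\subset\mathcal X$, the sets $f_n(Q)$ lie in shrinking neighborhoods of the compact set $f(Q)$. The area formula gives $\limsup_n\int_QJ_{f_n}\le\int_QJ_f$. Every weak-$*$ limit point of $(J_{f_n})$ is therefore at most $J_f$ almost everywhere. Thus $\limsup_n\mathbb E[J_{f_n}/J_f]\le1$, and Markov's inequality gives the first bound.

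For the second, fix $\theta>0$. Let $L(\sigma)=c_0(1-c_1\sigma)$ be the affine function that agrees with $\sigma^{-\theta}$ at $m$ and $M$. Then $c_0,c_1>0$ and $c_1M<1$. By convexity, $L(\sigma)\ge\sigma^{-\theta}$ on $[m,M]$.

Let $A$ be any matrix with singular values $\sigma_i\in[m,M]$. Hölder's inequality for Schatten norms gives $\operatorname{tr}A^k\le\sum_i\sigma_i^k$, so
$$\det(I-c_1A)=\exp\Big(-\sum_{k\ge1}\frac{c_1^k}{k}\operatorname{tr}A^k\Big)\ge\prod_i(1-c_1\sigma_i).$$
Consequently,
$$|\det A|^{-\theta}\le c_0^D\det(I-c_1A).\tag{3}$$

Write the polar decomposition $\nabla f=RS$, with $R(x)$ orthogonal and $S(x)$ positive definite. Apply (3) to $A=R^T\nabla f_n$. By the Cauchy–Binet formula, $\det(I-c_1R^T\nabla f_n)$ is $1$ plus a linear combination of minors of $\nabla f_n$, with bounded measurable coefficients independent of $n$. Weak continuity therefore gives
$$\limsup_n\mathbb E\Big(\frac{J_f}{J_{f_n}}\Big)^\theta\le\mathbb E\big[J_f^\theta\,c_0^D\det(I-c_1S)\big]=\mathbb E\prod_i\sigma_i^\theta L(\sigma_i),$$
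where the $\sigma_i$ are now the eigenvalues of $S$.

For $\sigma\in[m,M]$, let $\xi\in\{m,M\}$ have mean $\sigma$. Then $L(\sigma)=\mathbb E\xi^{-\theta}$, and (1) gives $\mathbb E\log\xi\ge\log\sigma-\kappa$. By Hoeffding's lemma,
$$\sigma^\theta L(\sigma)\le\exp(\theta\kappa+\theta^2\ell^2/8).$$
Markov's inequality with $\theta=4t/(D\ell^2)$ gives the second bound. ∎

*Proof of Proposition 2.* Let $E_n=\{x:\lfloor nx_1\rfloor\text{ is even}\}$ and $s_n=p\exp(w\mathbf 1_{E_n})$. Suppose that for every $n$ some map of distortion at most $K$ violates the claimed bound for $s_n$.

After a dilation and a translation, this map becomes a map $f_n$ that satisfies the two-sided bound of Lemma B1 and vanishes at a fixed point of $\mathcal X$. The event in the proposition takes the form
$$S_n=\big\{|\log J_{f_n}+z_n+w\mathbf 1_{E_n}|\le t\big\},$$
where the constant $z_n$ accounts for the dilation. The $z_n$ are bounded, because $P(S_n)>0$ and the functions $\log J_{f_n}$ are uniformly bounded. By the Arzelà–Ascoli theorem, we may pass to a subsequence with $f_n\to f$ locally uniformly and $z_n\to z$.

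On $S_n$, outside the two events of Lemma B1,
$$\log J_f+z_n+w\mathbf 1_{E_n}\in[-2t,\,D\kappa+2t].$$
Choose an open interval $\mathcal I$ of length less than $w$ that contains this closed interval. The sets
$$G_0=\{\log J_f+z\in\mathcal I\},\qquad G_1=\{\log J_f+z+w\in\mathcal I\}$$
are disjoint and do not depend on $n$. For large $n$, the part of $S_n$ under consideration lies in $(G_0\setminus E_n)\cup(G_1\cap E_n)$. Since $\mathbf 1_{E_n}\to1/2$ weak-$*$, the probability of this union tends to $(P(G_0)+P(G_1))/2\le1/2$. Therefore
$$\limsup_nP(S_n)\le\tfrac12+e^{-t}+e^{-2t^2/(D\ell^2)},$$
a contradiction. ∎

## Appendix C. Proof of Proposition 3

Put $k=\lfloor D/2\rfloor$, $R=D^{1/10}$ and $\delta=R^3/\sqrt D=D^{-1/5}$. Let $\varphi$ be the standard normal density.

**Step 1: coordinates.** Outside a null set, write
$$x=(r\cos\psi\;\omega_1,\ r\sin\psi\;\omega_2),$$
with $r>0$, $\psi\in(0,\pi/2)$, and unit vectors $\omega_1\in\mathbb R^k$, $\omega_2\in\mathbb R^{D-k}$. Under the Gaussian law these four variables are independent. The densities of $r$ and $\psi$ are proportional to $r^{D-1}e^{-r^2/2}$ and $\cos^{k-1}\psi\,\sin^{D-k-1}\psi$, and both are log-concave.

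Let $g$ be the density of either of the variables
$$y=\sqrt2\,(r-\sqrt D),\qquad z=\sqrt{2D}\,(\psi-\pi/4).$$
Taylor's formula gives
$$\log g(t)=\log g(0)-t^2/2+O\big((|t|+|t|^3)/\sqrt D\big),\qquad|t|\le3R.$$
By log-concavity, the mass outside $[-3R,3R]$ is $O(g(0)e^{-9R^2/2})$. Normalizing, we get $g=(1+O(\delta))\varphi$ on $[-3R,3R]$. For $|t|\le2R$, both tail probabilities of $g$ at $t$ also agree with the normal ones up to a factor $1+O(\delta)$.

Let $T$ be the smooth increasing map that sends $\mathcal N(0,1)$ to the law with density $g$. The derivative of $\log\Phi$ is bounded below by a positive constant on $(-\infty,1]$. Comparing lower tails for $t\le0$ and upper tails for $t\ge0$ therefore gives, for $|t|\le R$,
$$T(t)=t+O(\delta),\qquad T'(t)=\frac{\varphi(t)}{g(T(t))}=1+O(R\delta)=1+O(D^{-1/10}).\tag{4}$$

Apply the respective maps $T^{-1}$ to $y$ and $z$. The first result is $U$, and we call the second $V$. The pair $(U,V)$ is standard Gaussian in the plane and independent of $(\omega_1,\omega_2)$.

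The Euclidean metric is
$$dr^2+r^2d\psi^2+r^2\cos^2\psi\,|d\omega_1|^2+r^2\sin^2\psi\,|d\omega_2|^2.$$
By (4), on $\{U^2+V^2\le R^2\}$ it agrees, up to a factor $1+O(D^{-1/10})$, with
$$\tfrac12\big(dU^2+dV^2+D|d\omega_1|^2+D|d\omega_2|^2\big).\tag{5}$$

**Step 2: the rotation.** Choose a smooth function $\Theta$ equal to $\vartheta$ on $[0,\sqrt R]$ and to $0$ on $[R/2,\infty)$, with $|\rho\,\Theta'(\rho)|=O(1/\log D)$. A smoothed affine function of $\log\rho$ will do.

Let $f$ fix $\omega_1,\omega_2$ and rotate $(U,V)$ by the angle $\Theta(\rho)$, where $\rho=\sqrt{U^2+V^2}$. This map is the identity outside a compact subset of the coordinate domain, so it extends to a smooth diffeomorphism of $\mathbb R^D$. It preserves $\rho$ and the uniform law of the polar angle of $(U,V)$. Hence it preserves the Gaussian law.

In orthonormal polar frames, the differential of the planar map is a shear with off-diagonal entry $\rho\,\Theta'(\rho)$. By (5), the differentials of $f$ and $f^{-1}$ have norm $1+O(1/\log D)$ everywhere. This bounds both Lipschitz constants, and so the distortion.

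The claimed identity holds whenever $\rho\le\sqrt R$, an event of probability $1-e^{-R/2}$. ∎

## Appendix D. Proof of Proposition 4

Here $C$ denotes universal constants and $K=1+\varepsilon$. A dilation and a translation change $\log J_f$ only by a constant, so we assume
$$|x-y|\le|f(x)-f(y)|\le K|x-y|,\qquad\mathbb Ef(X)=0.\tag{6}$$
The image of $f$ is closed, and it is open by invariance of domain, so $f$ is onto. If $Y$ is an independent copy of $X$, then
$$\mathbb E|f(X)|^2=\tfrac12\mathbb E|f(X)-f(Y)|^2\in[D,K^2D].$$

We begin with a polarization argument of the kind used in [14,16].

**Lemma D1.** *If the points $x_i$ lie in a closed ball of radius $r$, with $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix_i=0$, then*
$$\Big|\sum_i\lambda_if(x_i)\Big|\le6\varepsilon r\sum_i|\lambda_i|.$$

*Proof.* The statement is invariant under translations, so we may assume here that the ball is centered at $0$ and that $f(0)=0$. Polarization and $K^2-1\le3\varepsilon$ give
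$$|\langle f(x),f(z)\rangle-\langle x,z\rangle|\le6\varepsilon r^2\qquad\text{for }|x|,|z|\le r.$$
Thus $|\langle\sum_i\lambda_if(x_i),f(z)\rangle|\le6\varepsilon r^2\sum_i|\lambda_i|$. Since $f$ is onto and does not decrease distances, every vector of length $r$ equals $f(z)$ for some $|z|\le r$. ∎

Applying the lemma to $X,-X,0$ and taking expectations gives $|f(0)|\le12\varepsilon\sqrt D$ under (6).

**Step 1: the nonlinear part is small.** Let $B=\mathbb E[f(X)X^T]$, which equals $\mathbb E\nabla f(X)$ by Gaussian integration by parts. The Hermite expansion of $N(x)=f(x)-Bx$ contains only degrees at least $2$. Put $Z=(X+Y)/\sqrt2$ and
$$W=\sqrt2f(Z)-f(X)-f(Y)=\sqrt2N(Z)-N(X)-N(Y).$$
Lemma D1, applied to $Z,X,Y,0$, gives
$$|W+(2-\sqrt2)f(0)|\le24\varepsilon\sqrt{|X|^2+|Y|^2}.$$
Since $\mathbb EW=0$, we obtain $\mathbb E|W|^2\le C\varepsilon^2D$.

A Hermite component of degree $j$, evaluated at $Z$ and at $X$, has correlation $2^{-j/2}$. Hence $\mathbb E\langle N(Z),N(X)\rangle\le\frac12\mathbb E|N|^2$, and $\mathbb E|W|^2\ge(4-2\sqrt2)\mathbb E|N|^2$. Therefore
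$$\mathbb E|N|^2\le C\varepsilon^2D.\tag{7}$$

**Step 2: the new law has small relative entropy.** Composing $f$ on both sides with orthogonal maps, we may assume that $B=\operatorname{diag}(b_i)$ with $0\le b_i\le2$. For $\sigma\in[1,K]$ we have $\log\sigma\ge\sigma-1-\varepsilon^2/2$. The sum of the singular values of a matrix is at least its trace, so
$$\mathbb E\log J_f\ge\sum_i(b_i-1)-\varepsilon^2D/2.$$
For $\tau_i\ge1/2$, let $\mathcal H_\tau$ be the relative entropy of the law of $f(X)$ with respect to $\mathcal N(0,\operatorname{diag}(\tau_i^2))$. Using (7),
$$
\begin{aligned}
0\le\mathcal H_\tau&=\sum_i\Big(\log\tau_i+\frac{b_i^2+\mathbb EN_i^2}{2\tau_i^2}-\frac12\Big)-\mathbb E\log J_f\\
&\le\sum_i\Big(\log\tau_i+\frac{b_i^2}{2\tau_i^2}+\frac12-b_i\Big)+C\varepsilon^2D.
\end{aligned}\tag{8}
$$

First take $\tau_i=\max(b_i,1/2)$. If $b_i\ge1/2$, the last summand is $\log b_i-(b_i-1)$. Otherwise it is at most $\frac12-\log2<-\frac18$. In both cases it is at most $-(b_i-1)^2/8$. Hence $\sum_i(b_i-1)^2\le C\varepsilon^2D$.

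Now take $\tau_i=1$. The summand in (8) becomes $(b_i-1)^2/2$, so $\mathcal H_1\le C\varepsilon^2D$. Set
$$G(x)=\tfrac12\big(|f(x)|^2-|x|^2\big),\qquad\Lambda=G-\log J_f.$$
Then $\mathbb E\Lambda=\mathcal H_1$ and $\mathbb Ee^{-\Lambda}=\int p(f(x))J_f(x)\,dx=1$. Since $|\Lambda|\le\Lambda+2e^{-\Lambda}$,
$$\mathbb E|G-\log J_f|\le C\varepsilon^2D+2.\tag{9}$$

**Step 3: $G$ is concentrated.** Let $\Psi(t)=\frac12\mathbb E|f(tX)|^2$, so that $\Psi'(1)=\mathbb E\langle f(X),\nabla f(X)X\rangle$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}G\le\mathbb E|\nabla f(X)^Tf(X)-X|^2\le K^4D+D-2\Psi'(1).\tag{10}$$
It remains to bound $\Psi'(1)$ from below. Differentiating the density of $tX$ twice gives
$$\Psi''(t)=\frac1{2t^2}\,\mathbb E\Big[|f(tX)|^2\big((|X|^2-D)^2+D-3|X|^2\big)\Big].$$
For $t\in[1/2,1]$ we have $|f(tX)|\le2|X|+12\sqrt D$, so $|\Psi''(t)|\le CD^2$ by Cauchy–Schwarz. With $k=\lceil2\log_2D\rceil$ and $h=2^{-k}\le D^{-2}$,
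$$\Psi'(1)\ge\frac{\Psi(1)-\Psi(1-h)}h-C.$$

Define $d_j(x)=2^j\big(f(x)-f((1-2^{-j})x)\big)$. Lemma D1, applied to $x$, $(1-2^{-j})x$ and their midpoint, gives $|d_{j+1}(x)-d_j(x)|\le12\varepsilon|x|$. Since $d_0=f-f(0)$,
$$|d_k(x)-f(x)|\le12\varepsilon\big(k|x|+\sqrt D\big).$$
Also $|d_k(x)|\le2|x|$. It follows that
$$\frac{\Psi(1)-\Psi(1-h)}h=\mathbb E\langle f,d_k\rangle-\frac h2\,\mathbb E|d_k|^2\ge D-C\varepsilon D\log D-C.$$
Substituting in (10),
$$\operatorname{Var}G\le C(1+\varepsilon D\log D).\tag{11}$$

**Step 4: conclusion.** Since $\log p_f-\log p=-\log J_f$, the first assertion follows from (9) and (11), with $c=-\mathbb EG$.

For the second, the given map preserves the Gaussian, so it is centered. Write it as $\lambda f$ with $f$ satisfying (6). From $\lambda^2\mathbb E|f|^2=D$ we get $\lambda\in[1/K,1]$. Almost everywhere $p_{\lambda f}(x)=p(\lambda f(x))$, so
$$\log p(x)-\log p_{\lambda f}(x)=\lambda^2G(x)-\tfrac12(1-\lambda^2)|x|^2.$$
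This variable has mean zero. Its variance is at most $2\operatorname{Var}G+C\varepsilon^2D$, which is at most $C(1+\varepsilon D\log D)$ by (11). ∎
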